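# Hierarchical MPC for coupled storage subsystems: near-clairvoyant inputs and cost with polylogarithmic state tubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-level Model Predictive Control (MPC) hierarchy is developed for coupled discrete-time linear systems with symmetric polytopic constraints and bounded convex input costs. The system operates for $K$ periods under a demand that is previewed for one period and is otherwise unmodeled. The benchmark is a clairvoyant centralized controller that knows all demands and costs in advance. Whenever this benchmark can satisfy the constraints, the hierarchy is feasible, its inputs lie in the input set scaled by $1+\varepsilon$, and its normalized cost exceeds that of the benchmark by at most $2\varepsilon$. Its states lie in the state set scaled by
$$O\big((1+\gamma)\,\varepsilon^{-1}\log K\,\log(pK/\varepsilon)\big).$$
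Here $p$ is the number of constraints and $\gamma$ measures the total variation of the free response. Although $\gamma$ can be large in general, it is at most one for box-constrained storage elements with arbitrary leak rates and arbitrary input coupling. For networks of integrators, a lower bound of the same order is proven for every deterministic controller with the same preview, when $K$ lies between a fixed power of $\varepsilon^{-1}\log p$ and a fixed root of $p$.

## 1 Introduction

Energy, water, and thermal management systems contain many storage elements that share actuators and evolve on very different timescales. Ideally, they would be operated by one centralized MPC with a fast update rate and exact knowledge of the entire mission. Hierarchical MPC replaces this ideal with smaller controllers running at different rates [1]. The basic question about any such architecture is how much is lost in the replacement.

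Existing analyses mainly establish that a hierarchy is safe once it is feasible [2, 3]. In particular, Raghuraman and Koeln [4] let an upper-level controller optimize tubes that bound the deviations of subsystem controllers from a system-wide plan. The deviations are absorbed by linear feedback and a robust invariant set, as in [5]. This proves constraint satisfaction for two levels. It does not compare the deviations that the hierarchy can accommodate with those that the system could accommodate under ideal control. The two can be far apart. A slowly actuated store can absorb a large deviation once, whereas a set imposed step by step must allow for that deviation at every step.

Several works compare limited and unlimited foresight. The effect of distant data [6] and the loss of safety from finite preview [7] decay exponentially, but at system-dependent rates, and [7] assumes a known stepwise disturbance set. The comparisons with clairvoyant control in [8, 9] concern unconstrained quadratic costs, while [10] compares with a class of causal storage policies. The price of causality in resource allocation was introduced in [11]. Buffer bounds under adversarial demand are known for special structures, such as a single shared server [12] and forwarding along a line [13]. The closest general result is universal scheduling [14]. Its benchmark must balance every frame of a fixed length, and its buffer bounds grow polynomially with that length. Thus, they become large when the benchmark may store resources over the entire mission.

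This paper shows that, for storage-type dynamics, a hierarchy with logarithmically many levels nearly matches the clairvoyant controller in input use and input cost, with a state tube that is only polylogarithmically wider. The upper levels need no forecasts. Each one reviews a time window that has just ended and revises the average input chosen by the level below. Left alone, the revisions from different levels could add up and overload the actuators. Prices sent down the hierarchy and optimal values sent up adjust the set of permissible revisions so that they cancel instead.

The contributions are: (1) a hierarchy in which every upper-level controller solves a one-step linear program over a cluster of subsystems; (2) a proof of feasibility, constraint bounds, and near-optimal cost for every demand that the clairvoyant controller can serve, under symmetric polytopic constraints and bounded convex input costs, with a state tube proportional to $1+\gamma$ (**Theorem 1**); (3) a matching lower bound for deterministic control of large integrator networks (**Theorem 2**); and (4) examples showing that the factor $\gamma$ is needed and that affine control laws cannot give such a guarantee. To the author's knowledge, no earlier bound against this benchmark is logarithmic in the system size for arbitrary input coupling. The results concern orders of growth, and the constants are large.

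The construction uses several known ideas. The binary merging of windows follows Bentley and Saxe [15], and the weight update is that of [16]. The half-space condition on revisions is in the spirit of Blackwell approachability [17], and costs are combined with prices as in drift-plus-penalty control [14].

## 2 Notation

The integers from $a$ to $b$ are written $[a,b]$ when used as indices. A subscript $i$ refers to a subsystem, and a subscript $S$ restricts a vector or product set to a group $S$ of subsystems. The Minkowski sum is $\oplus$, the identity matrix is $I$, and $E^\dagger$ is the pseudoinverse of $E$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm and its induced matrix norm. The symbol $\|\cdot\|$ denotes the norm whose unit ball is the constraint set $\mathcal X$ or $\mathcal Y$ defined below, according to the argument. Clairvoyant quantities carry the superscript $\circ$.

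## 3 Problem Formulation

Consider $M$ coupled subsystems whose states and inputs are stacked into $x\in\mathbb R^n$ and $u\in\mathbb R^m$, with $n,m\ge1$ and
$$x(k+1)=Ax(k)+Bu(k)+d(k),\qquad x(0)=0. \tag{1}$$
Both $A$ and $B$ may couple the subsystems. States are measured from a nominal trajectory and inputs from the centers of their ranges. The demand $d$ collects the resulting offsets, external loads, and any deviations introduced by local controllers.

**Assumption 1.** The subsystem constraint sets $\mathcal X_i$ and $\mathcal U_i$ are bounded and are defined by inequalities of the form $|\phi^\top(\cdot)|\le1$. There are $p$ such inequalities in total.

This includes full-dimensional zonotopes centered at the origin. For boxes, $p=n+m$. Let $\mathcal X=\prod_i\mathcal X_i$, $\mathcal U=\prod_i\mathcal U_i$, and $\mathcal Y=\mathcal X\times\mathcal U$. Let $\mathcal G^x$ and $\mathcal G^y$ be the sets of vectors $\pm\phi$ that define $\mathcal X$ and $\mathcal Y$. Each has at most $2p$ elements.

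**Assumption 2.** Operation lasts $k_F=NK$ steps, with $N\ge1$ and $K\ge2$. At step $k$, demands and stage costs are known only through step $k+N-1$.

**Assumption 3.** The cost is
$$J=\frac1{Mk_F}\sum_{k=0}^{k_F-1}\sum_{i=1}^M\ell_i(k,u_i(k)),$$
where each $\ell_i(k,\cdot)$ is convex on $2\mathcal U_i$ and takes values between $0$ and $1$ there.

**Definition 1.** A demand sequence is *admissible* if some input sequence $u^\circ(k)\in\mathcal U$, chosen with full knowledge of the future, gives $x^\circ(k)\in\mathcal X$ for all $k\in[0,k_F]$. The least cost of such a sequence is $J^\circ$.

Given $0<\varepsilon\le1$, the goal is to achieve $u(k)\in(1+\varepsilon)\mathcal U$ and $x(k)\in\beta\mathcal X$ for every admissible demand, with $\beta$ small and $J$ not much above $J^\circ$. If $\beta\mathcal X$ and $(1+\varepsilon)\mathcal U$ are the physical constraints, then $\mathcal X$ and $\mathcal U$ act as tightened sets. The hierarchy must then succeed whenever the tightened problem is feasible in hindsight.

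The dynamics enter the bound only through the least $\gamma\ge0$ such that
$$\bigoplus_{k=0}^{k_F-1}A^k(A-I)\mathcal X\subseteq\gamma\mathcal X. \tag{2}$$
This number does not depend on $B$. It is zero for $A=I$. It is at most one if $\mathcal X$ is a box and $A$ is diagonal with entries between $0$ and $1$. A polylogarithmic bound for heat conduction networks with equal temperature margins is given in **Appendix A.1**.

## 4 Hierarchical Control

The hierarchy has levels $j\in[0,L]$, where $L=\lfloor\log_2K\rfloor$ and level $0$ is the fastest. The steps $[Nt,N(t+1)-1]$ form *period* $t$. The level-$j$ *window* with index $a\ge0$ consists of the periods $[a2^j,(a+1)2^j-1]$ and contains $\nu_j=2^jN$ steps. For a window $W$, the two halves are $W'$ and $W''$, the parent is $W^+$, and the total demand is $d(W)$.

Let $F=[\,A-I\;\;B\,]$, so that (1) reads
$$x(k+1)-x(k)=F\,(x(k),u(k))+d(k).$$
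Every level plans with a vector $y=(z,u)\in\mathcal Y$, in which $z$ is a free surrogate for the state.

At level $j$, the subsystems are grouped by a partition $\mathcal P_j$, with one controller per cluster $S\in\mathcal P_j$. Let $F_S$ be the block of $F$ internal to $S$. Let $F^{(j)}$ be $F$ with all blocks between different clusters set to zero.

**Assumption 4.** Each $\mathcal P_{j-1}$ refines $\mathcal P_j$, and $\nu_j(F-F^{(j)})\mathcal Y\subseteq\mathcal X$ for all $j\in[0,L]$.

This places no restriction on the system, since a single cluster always qualifies. It allows subsystems to be controlled separately at every level whose time step is short relative to their coupling.

Each window $W$ of level $j\ge1$ carries a price $\lambda_W\in\mathbb R^{n+m}$, defined in (8). At level $L$, set $\lambda_{W^+}=0$. At the *start* of the level-0 window $W=\{t\}$, each cluster $S\in\mathcal P_0$ solves the $N$-step problem $\mathbf P_{W,S}$,
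$$
\begin{aligned}
V_{W,S}=\max_{v(\cdot),\,g,\,c}\ \ &\tfrac12\lambda_{W^+,S}^\top g-c\\
\text{s.t. }\ &v(k)\in\mathcal Y_S,\quad \sum_{l=Nt}^{k}\big(F_Sv(l)+d_S(l)\big)\in3\mathcal X_S\quad\text{for all $k$ in period $t$},\\
&g=\frac1N\sum_k v(k),\qquad c\ge\frac1{Mk_F}\sum_k\sum_{i\in S}\ell_i(k,v_i^u(k)),
\end{aligned}\tag{3}
$$
where $v^u$ is the input part of $v$. At the *end* of a window $W$ of level $j\ge1$, each cluster $S\in\mathcal P_j$ solves the one-step problem $\mathbf P_{W,S}$,
$$
\begin{aligned}
V_{W,S}=\max_{g,\,c}\ \ &\tfrac12\lambda_{W^+,S}^\top g-c\\
\text{s.t. }\ &g\in\mathcal Y_S,\qquad \nu_jF_Sg+d_S(W)\in3\mathcal X_S,\qquad 0\le c\le\frac{\nu_j|S|}{Mk_F},\\
&\lambda_{W,S}^\top g-c\le\sum_{S'\in\mathcal P_{j-1},\,S'\subseteq S}\big(V_{W',S'}+V_{W'',S'}\big).
\end{aligned}\tag{4}
$$
The last constraint in (4) is the coordination mechanism. It confines the plan to an adjustable half-space determined by the optimal values reported from below.

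The optimizers are stacked over clusters to give $v(k)$ and $g_W$, and the optimal values of $c$ are summed to give $c_W$. The *revision* made on a window of level $j\ge1$ is
$$h_W=g_W-\tfrac12(g_{W'}+g_{W''}).$$

Revisions are applied gradually. The *age* at period $t$ of the level-$j$ window with index $a$ is $\lfloor t/2^j\rfloor-a$, which is positive exactly when the window has ended. For $\rho=1,2,4,\dots$, let $\mathcal A(t,\rho)$ be the set of windows of levels $1$ to $L$ with $\rho/2<\text{age}\le\rho$. Define
$$\Lambda=\ln(4pK^2/\varepsilon),\qquad R=\text{the least power of two with }R\ge32L\Lambda/\varepsilon^2. \tag{5}$$
During period $t$, the applied input $u(k)$ is given by
$$y(k)=(z(k),u(k))=v(k)+\Delta(t),\qquad \Delta(t)=\frac2R\sum_{W\in\mathcal A(t,R)}h_W. \tag{6}$$
A level-$j$ window belongs to $\mathcal A(s,R)$ for $2^jR/2$ consecutive periods $s$. Let $\theta_W(t)$ be the fraction of these periods that precede $t$. Then $W$ contributes $\theta_W(t)\nu_jh_W$ to $\sum_{k<Nt}y(k)$.

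The prices come from *accounts*, each of which protects one constraint in one period $t\in[1,K-1]$. An account $q$ has a number $\rho_q$, the set of windows $\mathcal A_q=\mathcal A(t,\rho_q)$, and a vector $f_{q,W}$ for each $W\in\mathcal A_q$. With $j$ the level of $W$, the accounts are
$$
\begin{aligned}
&\text{for each }\phi\in\mathcal G^y: &&\rho_q=R, &&f_{q,W}=\tfrac12\phi,\\
&\text{for each }\phi\in\mathcal G^x\text{ and }\rho\in\{2,4,\dots,R\}: &&\rho_q=\rho, &&f_{q,W}=\tfrac1{12}\big(1-\theta_W(t)\big)\nu_jF^\top\phi.
\end{aligned}\tag{7}
$$
Accounts with no windows are discarded. Each account has a step size $\eta_q=\min\{1/2,\sqrt{2\Lambda/(L\rho_q)}\}$ and a weight $\omega_q$, initially $\varepsilon/(2pK^2)$. The price of a window is fixed when the window starts, as
$$\lambda_W=\sum_{q:\,W\in\mathcal A_q}\eta_q\,\omega_q\,f_{q,W}. \tag{8}$$

**Algorithm 1: Multi-level hierarchical MPC.** At the start of each period $t\in[0,K-1]$:

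1. For each window $W$ of level $j\ge1$ that has just ended, in increasing order of level, solve (4). Then set $\omega_q\leftarrow\omega_q(1+\eta_qf_{q,W}^\top h_W)$ for all $q$ with $W\in\mathcal A_q$.
2. For each window of level $j\ge1$ that starts now, compute its price from (8).
3. Solve (3) and apply (6) throughout the period.

For the analysis, Step 1 is also carried out at $t=K$. The computational effort is discussed in **Appendix A.2**.

## 5 Nominal Trajectories and Revision Bounds

Define the nominal trajectory by
$$\zeta(k+1)=\zeta(k)+Fy(k)+d(k),\qquad\zeta(0)=0. \tag{9}$$
This section bounds $\Delta$, $\zeta$, and $x-\zeta$. **Lemmas 2–4** hold for as long as all problems met by **Algorithm 1** have been feasible, whether or not the demand is admissible.

Let $\mathcal M(t)$ be the set of maximal windows that have ended before period $t\le K$. These windows partition $[0,t-1]$ according to the binary expansion of $t$, so there are at most $L+1$ of them.

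**Lemma 1.** *For $\rho\ge2$, the windows in $\mathcal A(t,\rho)$ are pairwise disjoint, with at most $\rho/2$ per level. The set $\mathcal A(t,1)$ has at most one window per level, and its windows of even index are pairwise disjoint.*

*Proof.* The counts follow from the definition of age. Let $t_j=\lfloor t/2^j\rfloor$. For $\rho\ge2$, the level-$j$ windows contain only periods $s$ with
$$(t_j-\rho)2^j\le s<(t_j-\rho/2)2^j.$$
Since $2t_{j+1}\le t_j$, the upper limit for level $j+1$ is at most the lower limit for level $j$. For $\rho=1$, the level-$j$ window has index $t_j-1$. If this is even, then the $j$th binary digit of $t$ is one and the window belongs to $\mathcal M(t)$. ∎

**Lemma 2.** *For a level-$j$ window, the residual $r_W=\nu_jFg_W+d(W)$ satisfies $\|r_W\|\le4$. The same bound holds for $\sum_{l=Nt}^k(Fv(l)+d(l))$ when $k$ is in period $t$. For $j\ge1$,*
$$\nu_jFh_W=r_W-r_{W'}-r_{W''},\qquad |f_{q,W}^\top h_W|\le1,\qquad \lambda_W^\top h_W\le c_W-c_{W'}-c_{W''}. \tag{10}$$

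*Proof.* With $F^{(j)}$ in place of $F$, the residuals and partial sums lie in $3\mathcal X$ by (3) and (4). The remaining term lies in $\mathcal X$ by **Assumption 4**. The identity in (10) follows from $\nu_j=2\nu_{j-1}$. It gives $\|\nu_jFh_W\|\le12$, and $\|h_W\|\le2$ since all plans lie in $\mathcal Y$. These bounds and (7) give the second statement in (10). Summing the last constraint of (4) over clusters gives
$$\lambda_W^\top g_W-c_W\le\tfrac12\lambda_W^\top(g_{W'}+g_{W''})-c_{W'}-c_{W''},$$
which is the third statement. ∎

The next lemma shows that the revisions in an account add up like the square root of their number, although the demand is arbitrary.

**Lemma 3.** *After Step 1 of period $t$, the total weight $\Phi(t)=\sum_q\omega_q$ satisfies*
$$0\le\Phi(t)\le\varepsilon+\sum_{W\in\mathcal M(t)}c_W-\sum_{s<t}c_{\{s\}}. \tag{11}$$
*Moreover, every account $q$ of period $t$ satisfies*
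$$\sum_{W\in\mathcal A_q}f_{q,W}^\top h_W\le\sqrt{2L\rho_q\Lambda}. \tag{12}$$

*Proof.* Ages at levels $j\ge1$ are less than $2^L$, so at most $L$ values of $\rho\ge2$ give a nonempty set $\mathcal A(t,\rho)$. There are therefore at most $2pK(L+1)\le2pK^2$ accounts, and $\Phi(0)\le\varepsilon$. Weights stay positive because $|\eta_qf_{q,W}^\top h_W|\le1/2$.

Let $W\in\mathcal A_q$. By **Lemma 1**, every other window of $\mathcal A_q$ is disjoint from $W$. It is thus processed either before $\lambda_W$ is computed or after $W$ is processed. Hence, when $W$ is processed, $\omega_q$ still has the value used in (8). It follows that processing $W$ changes the total weight by exactly $\lambda_W^\top h_W$. The last inequality of (10), summed over all ended windows, telescopes to (11).

The windows in $\mathcal M(t)$ are disjoint, so their costs sum to at most one. Thus $\Phi(t)\le2$, and no weight exceeds $e^\Lambda$ times its initial value. An account of period $t$ has at most $D=L\rho_q/2$ windows, all of which have been processed. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$,
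$$\eta_q\sum_{W\in\mathcal A_q}f_{q,W}^\top h_W-\eta_q^2D\le\Lambda.$$
If $\eta_q=\sqrt{\Lambda/D}$, the sum is at most $2\sqrt{D\Lambda}$, which is (12). Otherwise $D<4\Lambda$, and the sum is at most $D\le2\sqrt{D\Lambda}$. ∎

**Lemma 4.** *Let $\beta_0=480L\Lambda/\varepsilon$. If Step 3 of period $t$ has been completed, then $\|\Delta(t)\|\le\varepsilon$ and $\|\zeta(k)\|\le\beta_0$ for all $k\in[Nt,N(t+1)]$.*

*Proof.* Applying (12) to the accounts in the first line of (7) gives
$$\|\Delta(t)\|\le\frac4R\sqrt{2LR\Lambda}=\sqrt{32L\Lambda/R}\le\varepsilon.$$
By (6) and (9),
$$\zeta(Nt)=\sum_{s<t}r_{\{s\}}+\sum_W\theta_W(t)\,\nu_jFh_W,$$
where $W$ ranges over the ended windows of levels $j\ge1$. If every $\theta_W(t)$ were one, the identity in (10) would reduce this to $\sum_{W\in\mathcal M(t)}r_W$. Since $\theta_W(t)=1$ for ages above $R$,
$$\zeta(Nt)=\sum_{W\in\mathcal M(t)}r_W-\sum_{\rho=1,2,4,\dots,R}\ \sum_{W\in\mathcal A(t,\rho)}\big(1-\theta_W(t)\big)\nu_jFh_W.$$
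The first sum has norm at most $4(L+1)$, and the term $\rho=1$ has norm at most $12L$. By (12), each term with $\rho\ge2$ has norm at most $12\sqrt{2L\rho\Lambda}$. Summing this geometric series and using $R<64L\Lambda/\varepsilon^2$ gives
$$\|\zeta(Nt)\|\le16L+4+41\sqrt{2LR\Lambda}\le16L+4+464L\Lambda/\varepsilon.$$
Within the period, $v$ and $d$ together move $\zeta$ by at most $4$. The correction moves it by at most
$$\|NF\Delta(t)\|\le\frac2R\sum_{j\ge1}\frac R2\cdot12\cdot2^{-j}\le12.$$
Since $\Lambda>3$, the total is at most $\beta_0$. ∎

**Lemma 5.** *If $\|\zeta(k)\|\le\bar\zeta$ and $\|z(k)\|\le\bar z$ for all $k$, then $\|x(k)\|\le\bar\zeta+\gamma(\bar\zeta+\bar z)$ for all $k$.*

*Proof.* By (1) and (9), the error $e=x-\zeta$ satisfies $e(0)=0$ and
$$e(k+1)=Ae(k)+(A-I)\big(\zeta(k)-z(k)\big).$$
The bound follows from (2). ∎

## 6 Hierarchical Control Feasibility and Performance

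It remains to show that the coordination constraints never exclude the clairvoyant solution, even though no controller knows that solution.

**Lemma 6.** *Let $y^\circ(k)=(x^\circ(k),u^\circ(k))$ be a trajectory as in Definition 1. Let $g^\circ_{W,S}$ be the average of $y^\circ_S$ over $W$, and let $c^\circ_{W,S}$ be the part of its cost incurred by $S$ during $W$. Then every problem $\mathbf P_{W,S}$ in Algorithm 1 has an optimal solution, and*
$$V_{W,S}\ge\tfrac12\lambda_{W^+,S}^\top g^\circ_{W,S}-c^\circ_{W,S}. \tag{13}$$

*Proof.* Over any interval of steps, the sum of $Fy^\circ+d$ is a difference of two states in $\mathcal X$ and so lies in $2\mathcal X$. If the interval has at most $\nu_j$ steps, **Assumption 4** places the sum of $F^{(j)}y^\circ+d$ in $3\mathcal X$. Hence $v=y_S^\circ$, together with $(g^\circ_{W,S},c^\circ_{W,S})$, is feasible for (3).

For (4), proceed by induction in the order in which the problems are solved. By the same observation, $(g^\circ_{W,S},c^\circ_{W,S})$ satisfies the first line of constraints. Furthermore,
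$$\lambda_{W,S}^\top g^\circ_{W,S}-c^\circ_{W,S}=\sum_{S'\in\mathcal P_{j-1},\,S'\subseteq S}\ \sum_{\tilde W\in\{W',W''\}}\Big(\tfrac12\lambda_{W,S'}^\top g^\circ_{\tilde W,S'}-c^\circ_{\tilde W,S'}\Big).$$
By (13) for the two halves, each term is at most $V_{\tilde W,S'}$, so the coordination constraint also holds. In both problems the maximum is attained by compactness and continuity. Feasibility of the candidate gives (13). ∎

**Theorem 1.** *Let Assumptions 1–4 hold and let $0<\varepsilon\le1$. For every admissible demand, all problems in Algorithm 1 are feasible, and the closed loop satisfies*
$$u(k)\in(1+\varepsilon)\mathcal U,\qquad x(k)\in\beta\mathcal X,\qquad J\le J^\circ+2\varepsilon,$$
*where*
$$\beta=\frac{500\,(1+\gamma)}{\varepsilon}\,\lfloor\log_2K\rfloor\,\ln\frac{4pK^2}{\varepsilon}.$$

*Proof.* Feasibility is **Lemma 6**. By (6) and **Lemma 4**, $y(k)\in(1+\varepsilon)\mathcal Y$, which gives the input bound. **Lemma 5** then gives $\|x(k)\|\le\beta_0+\gamma(\beta_0+2)\le\beta$.

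For the cost, take $y^\circ$ to be optimal. The parent of a window $W\in\mathcal M(K)$ either does not exist or belongs to no account, so $\lambda_{W^+}=0$. Thus (13) gives $c_W\le\sum_Sc^\circ_{W,S}$. These windows partition the operation, so (11) at $t=K$ yields
$$\sum_{s<K}c_{\{s\}}\le J^\circ+\varepsilon.$$
The left side is the cost of the planned inputs $v^u$. Let $\Delta^u$ be the input part of $\Delta$. Since $v_i^u+\Delta_i^u/\varepsilon\in2\mathcal U_i$, convexity gives
$$\ell_i(k,v_i^u+\Delta_i^u)\le(1-\varepsilon)\,\ell_i(k,v_i^u)+\varepsilon\,\ell_i(k,v_i^u+\Delta_i^u/\varepsilon)\le\ell_i(k,v_i^u)+\varepsilon.$$
Averaging over $i$ and $k$ completes the proof. ∎

The size of the tube can also be adjusted online, so that nothing needs to be assumed about the demand.

**Corollary 1.** *Let Assumptions 1–4 hold. For an arbitrary demand, let $\delta^\circ$ be the least number, not below one, for which some input sequence in $\mathcal U$ keeps the state in $\delta^\circ\mathcal X$. Run Algorithm 1 with $\mathcal X$ replaced by $\delta\mathcal X$, starting from $\delta=1$. Whenever a problem is infeasible, double $\delta$ and restart the algorithm at the current period. Then $u(k)\in(1+\varepsilon)\mathcal U$ and $x(k)\in4\beta\delta^\circ\mathcal X$.*

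*Proof.* **Assumption 4** remains true for $\delta\ge1$. **Lemma 6** does not use the initial condition, so no restart occurs once $\delta\ge\delta^\circ$. Thus $\delta<2\delta^\circ$ throughout. By **Lemma 4**, each run changes $\zeta$ by at most $\beta_0\delta$, so $\|\zeta\|\le4\beta_0\delta^\circ$. Also $\|z\|\le4\delta^\circ$, and **Lemma 5** applies. ∎

For unlimited operation, the duration can be replaced by the slowest timescale of the system. Let $\tau\ge1$ satisfy $\mathcal X\cap\operatorname{range}F\subseteq\tau NF\mathcal Y$. A finite $\tau$ always exists.

**Corollary 2.** *Consider the setting of Theorem 1 with unlimited operation, and suppose that (2) holds with one finite $\gamma$ for all durations. Choose $K\ge\tau(\beta_0+2)/\varepsilon$, which is possible with $\log K=O(\log(2\tau/\varepsilon)+\log\log(3p))$. Then restarting Algorithm 1 every $K$ periods, with one additional constant correction per run, gives $u(k)\in(1+2\varepsilon)\mathcal U$ and $x(k)\in2\beta\mathcal X$ for all $k\ge0$ and every admissible demand.*

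*Proof.* Suppose that $\|\zeta\|\le\beta_0+1$ at the start of a run. Since $\zeta-x^\circ\in\operatorname{range}F$, the controller can find $\xi\in\mathcal X$ with $\zeta-\xi\in\operatorname{range}F$. By the choice of $K$, there is $g\in\varepsilon\mathcal Y$ with $NKFg=\xi-\zeta$. Add $g$ to $y(k)$ throughout the run. This moves the inherited value of $\zeta$ to $\xi$ along a segment, while the run itself adds at most $\beta_0$. Hence $\|\zeta\|\le2\beta_0+1$ during the run and $\|\zeta\|\le\beta_0+1$ at its end. Induction and **Lemma 5** complete the proof. ∎

## 7 Necessary Tube Size

This section shows that the order of $\beta$ cannot be improved for large integrator networks, even by a centralized controller with unlimited computation. The construction imitates, with few constraints, the norm of Rosenthal's stopping-time space, which sums absolute values over disjoint dyadic windows. The first lemma is a standard use of the fourth moment method [18].

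**Lemma 7.** *For all integers $r,b\ge1$, there is a set $\Sigma\subseteq\{\pm1\}^r$ with $|\Sigma|\le2^b(2r)^4$ such that, for all $\psi\in\mathbb R^r$,*
$$\|\psi\|_1\le\sqrt{3\lceil r/b\rceil}\;\max_{\sigma\in\Sigma}\sigma^\top\psi.$$

*Proof.* Polynomials of degree at most three over a binary field with between $r$ and $2r$ elements give four-wise independent uniform signs $\sigma_1,\dots,\sigma_r$ on at most $(2r)^4$ sample points. Split the coordinates into at most $b$ groups of size at most $\lceil r/b\rceil$. For a group $G$, the sum $Z=\sum_{i\in G}\sigma_i\psi_i$ has $\mathbb EZ^2=\|\psi_G\|_2^2$ and $\mathbb EZ^4\le3\|\psi_G\|_2^4$. Hölder's inequality gives
$$\mathbb E|Z|\ge\|\psi_G\|_2/\sqrt3\ge\|\psi_G\|_1/\sqrt{3\lceil r/b\rceil}.$$
Let $\Sigma$ consist of the sample vectors with all possible sign changes of whole groups. Summing over groups proves the claim. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N\ge1$ and $0<\varepsilon\le1$, and let the integers $K\ge C$ and $p$ satisfy*
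$$(\varepsilon^{-1}\ln p)^C\le K\le p^{1/C}.$$
*Then there is a system (1) with $A=I$, unit box constraints, and $n+m\le p$ for which the following holds. Any deterministic controller with the preview of Assumption 2 that achieves $u(k)\in(1+\varepsilon)\mathcal U$ and $x(k)\in\hat\beta\mathcal X$ for all admissible demands has*
$$\hat\beta\ge\frac{\ln K\,\ln p}{C\varepsilon}.$$

In this range, **Theorem 1** gives $\beta=O(\varepsilon^{-1}\log K\log p)$, so the two bounds agree up to an absolute constant.

*Proof.* Let $H=\lfloor L/2\rfloor$ and $b=\lfloor\frac12\log_2p\rfloor$. Let $R_0$ be the largest power of two not exceeding $Hb/(200\varepsilon)^2$. Since $H\le b\le\ln p$, it follows that $R_0\le K^{2/C}$. For $C$ large enough,
$$R_0\ge4,\qquad b\le HR_0\le K,\qquad R_02^H\le K/2,\qquad 64(1+\log_2R_0)\le H. \tag{14}$$

*The system.* Let $\mathcal B$ be the set of windows of even index and of levels $1$ to $H$ that are contained in $[0,K-2]$. Let $\mathcal B(t,\rho)=\mathcal B\cap\mathcal A(t,\rho)$. By **Lemma 1**, this set consists of at most $H\rho$ pairwise disjoint windows.

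Form a matrix $E$ with columns indexed by $\mathcal B$. For each $t\in[0,K-1]$ and $\rho\in\{1,2,4,\dots,R_0\}$, include as rows the sign vectors of **Lemma 7** on the coordinates $\mathcal B(t,\rho)$, padded with zeros. These rows are said to be *attached to* $t$. Include also the rows of the identity, so that $E^\dagger E=I$. Every row is supported on pairwise disjoint windows. The number of rows is $m\le17K^6\sqrt p$, so $3m\le p$ for large $C$.

Let $o(t)\in\{0,1\}^m$ indicate the rows attached to $t$. Let $D=\operatorname{diag}(|W|)$, where $|W|$ is the number of periods in $W$. The system has $m$ inputs and $2m$ states, which evolve during period $t$ as
$$
\begin{aligned}
x^1(k+1)&=x^1(k)+\tfrac1{2N}ED^{-1}E^\dagger\big(u(k)-o(t)\big)-\tfrac12E\pi(k),\\
x^2(k+1)&=x^2(k)+\tfrac{2K}{\varepsilon}(I-EE^\dagger)\big(u(k)-o(t)\big).
\end{aligned}
$$
Here $\pi_W(k)$ equals a sign $s_W$ at the last step of the period following $W$, and is zero otherwise. The terms in $o$ and $\pi$ form the demand. With $\psi(k)=E^\dagger(u(k)-o(t))$, the first state is $x^1=\frac12E\xi$, where $\xi(0)=0$ and
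$$\xi_W(k+1)=\xi_W(k)+\frac{\psi_W(k)}{N|W|}-\pi_W(k).$$

*Every choice of signs is admissible.* During period $t$, let $\psi^\circ_W=s_W$ if $t\in W$ and $\psi^\circ_W=0$ otherwise. Apply $u^\circ=E\psi^\circ+o(t)$. Each row involves at most one window containing $t$, and the rows attached to $t$ involve none. Thus $\|u^\circ\|_\infty\le1$, and $x^2=0$. During period $t$, $|\xi_W|\le1$, and $\xi_W=0$ unless $W$ contains $t$ or $t-1$. Hence $\|x^1\|_\infty\le1$.

*A causal controller can do little after a window has ended.* The sign $s_W$ is not visible during $W$. It can therefore be chosen so that $s_W\xi_W\le0$ at the end of $W$. If $\hat\beta>K$, the claim already holds. Otherwise the increments of $x^2$ are at most $2K$, so $\|u-o-E\psi\|_\infty\le\varepsilon$. Since no entry of $u$ exceeds $1+\varepsilon$, the entries of $E\psi(k)$ attached to the current period are at most $2\varepsilon$.

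Let $\bar\psi(t)$ be the average of $\psi$ over period $t$. By **Lemma 7** and (14),
$$\sum_{\rho\le R_0}\sum_{W\in\mathcal B(t,\rho)}|\bar\psi_W(t)|\le\sum_{\rho\le R_0}2\varepsilon\sqrt{3\lceil H\rho/b\rceil}\le4(1+\log_2R_0)+12\varepsilon\sqrt{HR_0/b}\le\frac H8.$$
Let $\mu_W$ be the sum of $|\bar\psi_W(t)|/|W|$ over the periods $t<K$ at which $W$ has age between $1$ and $R_0$. Summing the last inequality over $t$ gives
$$\sum_{W\in\mathcal B}|W|\,\mu_W\le KH/8. \tag{15}$$

*The remaining errors accumulate.* If $W\in\mathcal B(t,R_0)$, its impulse has occurred before period $t$, and the choice of $s_W$ gives $|\xi_W(Nt)|\ge1-\mu_W$. Each $W$ belongs to $\mathcal B(t,R_0)$ for at most $|W|R_0/2$ periods. Also $|\mathcal B(t,R_0)|=HR_0/4$ whenever $t\ge R_02^H$, which covers at least $K/2$ periods. By (15),
$$\sum_{t<K}\ \sum_{W\in\mathcal B(t,R_0)}|\xi_W(Nt)|\ge\frac{KHR_0}8-\frac{R_0}2\cdot\frac{KH}8=\frac{KHR_0}{16}.$$
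For some $t$, the inner sum is therefore at least $HR_0/16$. Applying **Lemma 7** to the corresponding rows attached to $t$ gives
$$\hat\beta\ge\|x^1(Nt)\|_\infty\ge\frac{HR_0}{32\sqrt{6HR_0/b}}\ge\frac{Hb}{23000\,\varepsilon},$$
where the last step uses $R_0>Hb/(80000\varepsilon^2)$. Enlarging $C$ completes the proof. ∎

Three further limits are proven in **Appendix A.3**.

**Proposition 1.** *The following hold for systems with unit box constraints and deterministic controllers that must achieve $u(k)\in\alpha\mathcal U$ and $x(k)\in\hat\beta\mathcal X$ for all admissible demands.*

*(a) For every $\gamma\ge1$, there is a two-state system with that value of $\gamma$, $N=1$, and $K=2$ for which $\hat\beta\ge(\gamma-1)/2$, whatever the value of $\alpha$.*

*(b) For every power of two $n\ge2$, there is a system with $A=I$, $m=n$, $N=1$, and $K\le2\cdot8^n$ for which $\alpha\le2$ implies $\hat\beta\ge\sqrt n/2$.*

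*(c) For every power of two $n\ge2$, there is a system with $A=I$ and $m=n$ for which every control law that is affine in the demand, even a noncausal one, has $\alpha\ge\sqrt n/4$ or $\hat\beta\ge k_F/4$.*

By (a), the dependence on $\gamma$ cannot be made sublinear. By (b), no bound can be polylogarithmic in the system size alone. By (c), no fixed linear feedback can replace the online optimization.

## 8 Conclusions

A multi-level hierarchical MPC scheme with short preview was compared with clairvoyant centralized control under symmetric polytopic constraints and bounded convex input costs. When the free response has small total variation, the hierarchy serves every demand that is feasible in hindsight, with an arbitrarily small loss $\varepsilon$ in input range and $2\varepsilon$ in cost. Its state tube is wider by $\varepsilon^{-1}$ times a polylogarithmic factor. For large integrator networks in the range of Theorem 2, this width has the optimal order. The analysis does not cover state costs or terminal sets smaller than the tube. The optimal power of $\log K$ for small systems remains open.

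## APPENDIX

**A.1 Bound on $\gamma$ for heat conduction networks**

Let $A=\exp(-\Delta t\,\Gamma^{-1}G)$. Here $\Gamma$ is a positive diagonal capacitance matrix, and $G$ is symmetric with nonpositive off-diagonal entries and nonnegative row sums. Let $\mathcal X$ be the unit cube and let $\mu=\sum_i\Gamma_{ii}/\min_i\Gamma_{ii}$. Then, for any topology and any conductances,
$$\gamma\le2+e\big(1+\tfrac12\ln\mu\big)\ln k_F.$$

The argument is the interpolation method of Stein [19]. Let $P(s)=\exp(-s\Delta t\,\Gamma^{-1}G)$. For real $s\ge0$, this matrix is substochastic, so $\|P(s)\|_\infty\le1$. For $\operatorname{Re}s\ge0$, it is a contraction in the $\Gamma$-weighted Euclidean norm, so $\|P(s)\|_\infty\le\sqrt\mu$. The three-lines theorem in the variable $\ln s$ gives $\|P(s)\|_\infty\le\mu^{|\arg s|/\pi}$.

This bound is at most $e$ on the disc of radius $s/(1+\frac12\ln\mu)$ about any real $s>0$. Cauchy's estimate then gives $\|P'(s)\|_\infty\le e(1+\frac12\ln\mu)/s$. Finally,
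$$\gamma\le\|A-I\|_\infty+\int_1^{k_F}\|P'(s)\|_\infty\,ds,$$
which is the stated bound.

**A.2 Computational effort**

Problem (4) is a linear program with one variable for each state and input of the cluster and one for the cost, regardless of the window length. Fewer than $K$ upper-level windows end during operation, so on average fewer than one is processed per period. There are $O(pKL)$ weights and, on average, $O(pLR)$ scalar weight updates per period. Each vector $\phi$ in (7) belongs to one subsystem. Thus, computing prices and updating weights requires communication only between directly coupled subsystems.

**A.3 Proof of Proposition 1**

(a) Let $x_1(k+1)=u(k)$ and $x_2(k+1)=ax_1(k)+d_2(k)$, with $a=(\gamma-1)/2$. The constant in (2) is $2a+1=\gamma$. The demands $d_2(0)=0$ and $d_2(1)=\pm a$ are admissible, using $u^\circ(0)=\mp1$. A causal controller fixes $u(0)$ before seeing the sign, so one of the signs gives $|x_2(2)|\ge a$.

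(b) Let $T$ be the Sylvester–Hadamard matrix of order $n$. It is symmetric, has entries $\pm1$, and satisfies $T^2=nI$ and $\operatorname{tr}T=0$. Take $B=T\operatorname{diag}(8^{-i})$ and write $x=T\xi$. Operation consists of phases $i=n,\dots,1$. Phase $i$ has $8^i$ steps without demand, followed by one step whose demand changes $\xi_i$ by $-s_i$, where $s_i=\pm1$. This demand is admissible, using $u_i^\circ=s_i$ during those $8^i$ steps and zero otherwise.

Against a causal controller, choose $s_i$ so that $s_i\xi_i\le0$ after those steps. At most $8^i/4$ steps then remain, so $|\xi_i(k_F)|\ge1/2$ for every $i$. Hence $\|x(k_F)\|_\infty\ge\|\xi(k_F)\|_2\ge\sqrt n/2$.

(c) This is a version of Sobczyk's trace argument [20]. Take the projection $B=\frac12(I+T/\sqrt n)$. The constant demands $d=-Bv$ with $\|v\|_\infty\le1$ are admissible. Under an affine law, the average input is $Pv+u_0$ for some matrix $P$ with $P=PB$. Comparing $v$ with $-v$ gives $\|P\|_\infty\le\alpha$ and $\|BP-B\|_\infty\le\hat\beta/k_F$. Therefore
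$$\frac n2-\frac{n\hat\beta}{k_F}\le\operatorname{tr}(BP)=\operatorname{tr}P=\operatorname{tr}\big(P(2B-I)\big)=\frac{\operatorname{tr}(PT)}{\sqrt n}\le\alpha\sqrt n.$$
If $\hat\beta<k_F/4$, this gives $\alpha\ge\sqrt n/4$. ∎

## References

[1] R. Scattolini. Architectures for distributed and hierarchical Model Predictive Control – A review. *Journal of Process Control*, 19:723–731, 2009.

[2] M. Farina, X. Zhang, and R. Scattolini. A hierarchical multi-rate MPC scheme for interconnected systems. *Automatica*, 90:38–46, 2018.

[3] J. P. Koeln, V. Raghuraman, and B. M. Hencey. Vertical hierarchical MPC for constrained linear systems. *Automatica*, 113:108817, 2020.

[4] V. Raghuraman and J. P. Koeln. Hierarchical MPC for coupled subsystems using adjustable tubes. arXiv:2202.11228, 2022.

[5] D. Q. Mayne, M. M. Seron, and S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 41:219–224, 2005.

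[6] S. Shin and V. M. Zavala. Diffusing-horizon model predictive control. arXiv:2002.08556, 2020.

[7] Z. Liu and N. Ozay. Quantifying the value of preview information for safety control. arXiv:2303.10660, 2023.

[8] G. Goel and B. Hassibi. Competitive control. *IEEE Transactions on Automatic Control*, 2023.

[9] J. Liu and P. Seiler. Regret of $H_\infty$ preview controllers. arXiv:2602.01420, 2026.

[10] K. Asgari and M. J. Neely. Online constrained control of storage systems via simplex disturbance-action policies. arXiv:2609.07690, 2026.

[11] S. Li, A. Shetty, K. Poolla, and P. Varaiya. Optimal resource procurement and the price of causality. *IEEE Transactions on Automatic Control*, 2021.

[12] A. Bar-Noy, A. Freund, S. Landa, and J. Naor. Competitive on-line switching policies. *Algorithmica*, 36, 2003.

[13] A. Miller, B. Patt-Shamir, and W. Rosenbaum. With great speed come small buffers: Space-bandwidth tradeoffs for routing. arXiv:1902.08069, 2019.

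[14] M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. *IEEE Conference on Decision and Control*, 2010.

[15] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1:301–358, 1980.

[16] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

[17] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

[18] B. Berger. The fourth moment method. *SIAM Journal on Computing*, 26:1188–1207, 1997.

[19] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

[20] A. Sobczyk. Projections in Minkowski and Banach spaces. *Duke Mathematical Journal*, 8:78–106, 1941.
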